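# Exact rates of a projection algorithm for convex quadratic semidefinite programming with nonnegative constraints when no KKT point exists

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex quadratic semidefinite programming with nonnegative constraints, Chang, Bai, Liu and Deng obtained an $o(1/(k+1))$ rate for the squared fixed-point residual of their projection algorithm under primal and dual strict feasibility. We remove strict feasibility, keeping a surjective constraint operator and constant admissible parameters. If there is no KKT point, the squared residual has exact order $k^{-1-\delta}$ from every starting point, where the rational number $\delta$ depends only on the problem data. If the primal and dual optimal values are finite and equal, then $\delta>0$. The rate $o(1/(k+1))$ therefore persists, and the last iterate has objective error $O(k^{-\delta})$. If the primal solution set is nonempty and bounded, then $\delta\ge 1/(2^n-1)$ for matrices of order $n\ge2$, and this bound is attained for every $n$. An example with a duality gap has $\delta=0$. The main tool is a residual inequality for semi-algebraic averaged operators that needs no fixed point.

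**Keywords** Quadratic semidefinite programming · Projection method · Three-operator splitting · Failure of strict feasibility · Semi-algebraic operator · Convergence rate

**Mathematics Subject Classification** 90C22 · 90C25 · 47H05 · 47H09 · 14P10

## 1 Introduction

This paper concerns the convex quadratic semidefinite program (CQSDP)

$$\min\ f(X):=\tfrac12\langle X,\varphi(X)\rangle+\langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\ \ X\in\mathcal S^n_+\cap\mathcal N^n. \tag{1}$$

Here $\mathcal S^n$ is the space of symmetric matrices of order $n\ge2$ with the trace inner product. The cones $\mathcal S^n_+$ and $\mathcal N^n$ consist of its positive semidefinite and its entrywise nonnegative elements. The map $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, and $\varphi$ is a self-adjoint positive semidefinite operator with largest eigenvalue $\lambda\ge0$. The dual problem is

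$$\max\ -\tfrac12\langle W,\varphi(W)\rangle+b^Ty\quad\text{s.t.}\quad -\varphi(W)+\mathcal A^*(y)+Z+S=C,\ \ Z\in\mathcal S^n_+,\ S\in\mathcal N^n. \tag{2}$$

Let $p^*$ and $d^*$ be the two optimal values. A KKT point consists of feasible points of (1) and (2) such that

$$\varphi(W)=\varphi(X),\qquad \langle X,Z\rangle=\langle X,S\rangle=0. \tag{3}$$

Chang, Bai, Liu and Deng [1] look for a KKT point with a projection method, namely a three-block ADMM that skips the subproblem in $W$. It is an instance of Davis–Yin splitting [2]; see also [3]. Their main result [1, Theorem 4] assumes that (1) has a feasible point with $X\succ0$ and that (2) has one with $Z\succ0$. For $\sigma\in(0,2/\lambda)$ and $\rho\in(0,2-\sigma\lambda/2)$, it gives convergence of the iterates and an $o(1/(k+1))$ rate for the squared fixed-point residual. Aragón-Artacho and Torregrosa-Belén [4] proved convergence of Davis–Yin splitting for $\sigma<4/\lambda$. Faster rates for averaged iterations and ADMM are known under Hölder regularity [5], and under error bounds or strict complementarity [6,7,8]. All these results require a fixed point or a KKT point.

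Strict feasibility often fails for conic relaxations [9]. A KKT point may then fail to exist even when (1) has a unique solution, and the iterates are unbounded. For averaged operators without fixed points, the residual converges to the infimal displacement vector [10,11], but in general no rate is available [12].

The closest earlier work is that of Ryu, Liu and Yin [13] on Douglas–Rachford splitting, which corresponds to $\varphi=0$. When the optimal values are finite and equal, they show that the residual tends to zero. They also show that the lower limit of the objective values, and the limit of their running means, equal the optimal value. These statements carry no rate. Related results for augmented Lagrangian methods on infeasible problems appear in [14].

We analyse the unmodified algorithm of [1], with $\mathcal A$ surjective and with constants $\sigma>0$ and $0<\rho<2-\sigma\lambda/2$. Our contributions are the following.

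- (1). If no KKT point exists, the squared residual is bounded above and below by multiples of $k^{-1-\delta}$. The exponent does not depend on $\sigma$, $\rho$ or the starting point (Theorem 3). This rests on the inequality $(k+1)\|z^{k+1}-z^k\|\le\Lambda\max_{j\le k+1}\|z^j\|$, which we prove for all orbits of any finite-dimensional semi-algebraic averaged operator (Theorem 1).
- (2). The rate $o(1/(k+1))$ of [1] holds, with a polynomial gain, as soon as $p^*=d^*$ is finite. Neither value has to be attained, and the objective value of the last iterate converges at a polynomial rate (Corollary 1).
- (3). If (1) has a nonempty bounded solution set, the squared residual is $O(k^{-1-1/(2^n-1)})$ and the objective error is $O(k^{-1/(2^n-1)})$. Both exponents are best possible for every $n\ge2$. With a duality gap, the rate $o(1/(k+1))$ can fail (Section 6).

Section 2 collects the tools. Section 3 restates (1) and (2) in a product space, and Section 4 describes the method. The rates are proved in Section 5 and shown to be sharp in Section 6. Section 7 concludes.

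## 2 Preliminaries

Let $\Omega$ be a finite-dimensional Euclidean space, and let $\Pi_{\mathcal D}$ denote the projection onto a closed convex set $\mathcal D$. For positive quantities, $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all large $k$.

A map $F:\Omega\to\Omega$ is $\beta$-cocoercive if $\langle Fz-Fz',z-z'\rangle\ge\beta\|Fz-Fz'\|^2$ for all $z,z'$. The map $T=I-F$ is averaged exactly when this holds for some $\beta>1/2$ [15]. In that case, with $\kappa=2-1/\beta>0$,

$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\kappa\langle Fz-Fz',z-z'\rangle. \tag{4}$$

In particular, $\|F(z^k)\|$ is nonincreasing along every orbit $z^{k+1}=z^k-F(z^k)$.

We use three standard facts about semi-algebraic sets [16,17].

**(S1)** A set defined by a first-order formula in semi-algebraic data is semi-algebraic. A semi-algebraic family of nonempty sets has a semi-algebraic selection.

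**(S2)** For a semi-algebraic family of vector-valued maps of one real variable, there is an integer $n_0$ with the following property. The domain of each map is a union of at most $n_0$ intervals, possibly singletons, on which all its coordinates are monotone.

**(S3)** If $g:(t_0,\infty)\to\Omega$ is semi-algebraic and not eventually zero, then it is eventually $C^1$. Moreover, there are $a\in\mathbb Q$ and $d\ne0$ such that $g(t)=t^a(d+o(1))$ and $g'(t)=t^{a-1}(ad+o(1))$ as $t\to\infty$. In particular, $g'(t)=o(1/t)$ if $g$ is bounded.

We also use Hoffman's lemma: for intersecting polyhedra, the distance to the intersection is at most a constant times the sum of the distances. The next error bound is due to Sturm [18] for affine sets and to Lourenço [19] in the presence of polyhedral constraints. We include the short argument.

**Lemma 1** *Let $n\ge1$ and let $\mathcal P\subset\mathcal S^n$ be a polyhedron meeting $\mathcal S^n_+$. For $X$ in a bounded set,*
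$$\operatorname{dist}(X,\mathcal P\cap\mathcal S^n_+)=O(\varepsilon^{2^{1-n}}),\qquad\text{where }\ \varepsilon=\operatorname{dist}(X,\mathcal P)+\operatorname{dist}(X,\mathcal S^n_+).$$

*Proof.* For $n=1$ this is Hoffman's lemma. Let $n\ge2$. If $\mathcal P$ contains a matrix $X^\circ\succ0$, then some convex combination of $\Pi_{\mathcal P}X$ and $X^\circ$, with weight $O(\varepsilon)$ on $X^\circ$, is positive semidefinite. This gives the bound $O(\varepsilon)$.

Otherwise, separation gives a nonzero $Y\succeq0$ with $\langle Y,\cdot\rangle\le0$ on $\mathcal P$. Let $\xi$ be a unit eigenvector for a positive eigenvalue of $Y$. The space $\mathcal V=\{X:X\xi=0\}\cong\mathcal S^{n-1}$ contains $\mathcal P\cap\mathcal S^n_+$. For $X_+=\Pi_{\mathcal S^n_+}X$ we have $\xi^TX_+\xi=O(\varepsilon)$, and so $\|X_+\xi\|=O(\sqrt\varepsilon)$. Thus $(I-\xi\xi^T)X_+(I-\xi\xi^T)\in\mathcal V\cap\mathcal S^n_+$ lies within $O(\sqrt\varepsilon)$ of $X$. By Hoffman's lemma it also lies within $O(\sqrt\varepsilon)$ of $\mathcal P\cap\mathcal V$. Induction in $\mathcal V$ finishes the proof. □

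## 3 Reformulation of (1) and (2)

The only standing assumption on the data is the following.

**Assumption 1** *$\mathcal A$ maps onto $\mathbb R^m$.*

As in [1], we duplicate the variable. For $x=(X_1,X_2)\in\mathcal E:=\mathcal S^n\times\mathcal S^n$, put

$$\theta(x)=f(X_1),\qquad \mathcal Hx=(X_1-X_2,\mathcal A(X_1)),\qquad \mathcal K=\{x:\mathcal Hx=(0,b)\},\qquad \mathcal C=\mathcal S^n_+\times\mathcal N^n.$$

Problem (1) is the minimization of $\theta$ over $\mathcal C\cap\mathcal K$. The cone $\mathcal C$ is self-dual, and $\mathcal H\mathcal H^*$ is invertible. Let $\mathcal L=\ker\mathcal H$, so that $\mathcal L^\perp$ consists of the pairs $\mathcal H^*(S,y)=(S+\mathcal A^*(y),-S)$. Let $\Phi$ be the Hessian of $\theta$, and write $\|x\|_\Phi^2=\langle x,\Phi x\rangle$.

We call $(\bar x,\bar s)\in\mathcal E\times\mathcal C$ *dual feasible* if $\bar\mu:=\nabla\theta(\bar x)-\bar s\in\mathcal L^\perp$. This says precisely that $\bar s=(Z,S)$ and the first component $W$ of $\bar x$ are feasible for (2) with some $y$. The dual objective value is then $D=-\frac12\|\bar x\|_\Phi^2+\langle\bar\mu,x'\rangle$ for any $x'\in\mathcal K$. Expanding the square gives the next identity.

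**Lemma 2** *If $(\bar x,\bar s)$ is dual feasible with value $D$, then for all $x\in\mathcal E$ and $x'\in\mathcal K$,*

$$\theta(x)-D=\tfrac12\|x-\bar x\|_\Phi^2+\langle\bar s,x\rangle+\langle\bar\mu,x-x'\rangle. \tag{5}$$

*In particular, $\theta(x)\ge D-\|\bar\mu\|\operatorname{dist}(x,\mathcal K)$ for $x\in\mathcal C$.*

We call $(x,s)\in\mathcal C\times\mathcal C$ *complementary* if $\langle x,s\rangle=0$. KKT points correspond to dual feasible complementary pairs with $x\in\mathcal K$. The smallest KKT residual available within radius $R$ is

$$\psi(R)=\min\Big\{\big(\operatorname{dist}(x,\mathcal K)^2+\|\Pi_{\mathcal L}(\nabla\theta(x)-s)\|^2\big)^{1/2}:\ (x,s)\text{ complementary},\ \|(x,s)\|\le R\Big\}. \tag{6}$$

If (1) is feasible, we call $\gamma\in(0,1)$ an *error bound exponent* if, on every bounded subset of $\mathcal C$,

$$\operatorname{dist}(x,\mathcal C\cap\mathcal K)=O(\operatorname{dist}(x,\mathcal K)^\gamma). \tag{7}$$

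Hoffman's lemma and Lemma 1, with $\mathcal P=\{X\in\mathcal N^n:\mathcal A(X)=b\}$, show that $\gamma=2^{1-n}$ always qualifies.

## 4 Projection Method

### 4.1 The algorithm

Write $x=(X_1,X_2)$, $s=(Z,U)$ and $w=(x/\sigma,s)$. Up to the order of the components of $w$, the method of [1] is as follows.

**Algorithm 1**

*Step 0.* Fix $\sigma>0$ and $\rho\in(0,2-\sigma\lambda/2)$, and choose any $w^0$.

*Step 1.* Solve $\mathcal H\mathcal H^*(S^{k+1},y^{k+1})=\sigma^{-1}(0,b)-\mathcal H\big(x^k/\sigma+s^k-\nabla\theta(x^k)\big)$.

*Step 2.* Set $z^k=x^k-\sigma\nabla\theta(x^k)+\sigma\mathcal H^*(S^{k+1},y^{k+1})$, and then
$$\tilde x^k=\Pi_{\mathcal C}(z^k),\qquad \tilde s^k=(\tilde x^k-z^k)/\sigma,\qquad \tilde w^k=(\tilde x^k/\sigma,\tilde s^k).$$

*Step 3.* Set $w^{k+1}=(1-\rho)w^k+\rho\tilde w^k$, increase $k$ by one, and return to Step 1.

**Remark 1** The residual estimated in [1, Theorem 4] is $e^k:=\tilde w^k-w^k$. Step 0 forces $\sigma\lambda<4$, which is the range of [4] and contains the range of [1].

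### 4.2 Properties

By Moreau's decomposition, $z\mapsto(x,s)=(\Pi_{\mathcal C}z,(\Pi_{\mathcal C}z-z)/\sigma)$ is a bijection from $\mathcal E$ onto the complementary pairs. It satisfies $\|z\|^2=\|x\|^2+\sigma^2\|s\|^2$. With $(x,s)$ so defined, put

$$G(z)=x-\Pi_{\mathcal K}\big(x+\sigma s-\sigma\nabla\theta(x)\big)=(x-\Pi_{\mathcal K}x)+\sigma\Pi_{\mathcal L}(\nabla\theta(x)-s). \tag{8}$$

The two terms on the right are orthogonal. Hence $G$ has a zero exactly when a KKT point exists, and $\operatorname{dist}(x,\mathcal K)\le\|G(z)\|$. By (S1), $G$ is semi-algebraic. Parts (i) and (ii) of the next lemma are known [1,2,4].

**Lemma 3** *(i). $z^{k+1}=z^k-\rho G(z^k)$.*

*(ii). $\rho G$ is $\beta$-cocoercive with $\beta=(1-\sigma\lambda/4)/\rho>1/2$.*

*(iii). $\|G(z^k)\|=O(\|e^k\|)$. If $\|G(z^k)\|=O(k^{-\alpha})$ with $\alpha\ge0$, then $\|e^k\|=O(k^{-\alpha})$.*

*Proof.* (i). Steps 1 and 2 give $z^k=\Pi_{\mathcal K}(x^k+\sigma s^k-\sigma\nabla\theta(x^k))-\sigma s^k$. This is an affine function of $w^k$, and its value at $\tilde w^k$ is $z^k-G(z^k)$. Now apply Step 3.

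(ii). Let $\Delta$ denote differences between two points. Complementarity gives $\langle\Delta x,\Delta s\rangle\le0$. Since $v=\Delta x-\Delta G\in\mathcal L$, (8) gives $\langle\Delta G,v\rangle=\sigma\langle\Phi\Delta x-\Delta s,v\rangle$. Using $\Delta z=\Delta G+v-\sigma\Delta s$, we obtain

$$\langle\Delta z,\Delta G\rangle=\|\Delta G\|^2+\sigma\langle\Phi\Delta x,\Delta x-\Delta G\rangle-\sigma\langle\Delta s,\Delta x\rangle\ge(1-\sigma\lambda/4)\|\Delta G\|^2.$$

(iii). The first claim holds because $z^k$ is affine in $w^k$. Next, $e^{k+1}=(1-\rho)e^k+\tilde w^{k+1}-\tilde w^k$, and $\langle\Delta x,\Delta s\rangle\le0$ gives $\|\tilde w^{k+1}-\tilde w^k\|\le\rho\|G(z^k)\|/\sigma$. The second claim follows since $|1-\rho|<1$. □

**Lemma 4** *There is a constant $c$ such that, for all $z\in\mathcal E$ and $\hat x\in\mathcal C$, with $x=\Pi_{\mathcal C}z$ and $G=G(z)$,*

$$\sigma\big(\theta(x)-\theta(\hat x)\big)+\tfrac\sigma2\|x-\hat x\|_\Phi^2\le\langle G,z-\hat x+\sigma\nabla\theta(x)-G\rangle+c(1+\|z\|)\operatorname{dist}(\hat x,\mathcal K). \tag{9}$$

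*The inner product in (9) is $O((1+\|z\|+\|\hat x\|)\|G\|)$. If $\hat x\in\mathcal C\cap\mathcal K$ and $(\bar x,\bar s)$ is dual feasible with value $D$, then*

$$\langle G,z-\hat x+\sigma\bar s\rangle+\|G\|^2\ge-\sigma(\theta(\hat x)-D). \tag{10}$$

*Proof.* Put $\nu=G-\sigma(\nabla\theta(x)-s)$. By (8), $\nu\in\mathcal L^\perp$ and $x-G\in\mathcal K$. The quantities $G$, $\nu$ and $\nabla\theta(x)$ are Lipschitz in $z$, and hence are $O(1+\|z\|)$. Since $\langle s,x-\hat x\rangle\le0$, the left side of (9) equals

$$\sigma\langle\nabla\theta(x),x-\hat x\rangle\le\langle G-\nu,x-\hat x\rangle=\langle G,x-\nu-\hat x\rangle+\langle\nu,\hat x-\Pi_{\mathcal K}\hat x\rangle.$$

As $x-\nu=z+\sigma\nabla\theta(x)-G$, this proves (9).

For (10), combine (9) with (5) for $x'=x-G$, and use $\nabla\theta(x)-\bar\mu=\Phi(x-\bar x)+\bar s$. This gives

$$-\sigma(\theta(\hat x)-D)\le\langle G,z-\hat x+\sigma\bar s\rangle-\|G\|^2+\sigma\langle G,\Phi(x-\bar x)\rangle-\tfrac\sigma2\|x-\bar x\|_\Phi^2.$$

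The last two terms add up to at most $\frac{\sigma\lambda}2\|G\|^2\le2\|G\|^2$. □

## 5 Convergence Analysis

In Sections 5.1 and 5.2, $F:\Omega\to\Omega$ is any semi-algebraic $\beta$-cocoercive map with $\beta>1/2$. An orbit can keep a large residual while remaining in a small ball only by turning repeatedly. We measure turning on triples of points and show that semi-algebraicity limits it. Selecting a curve of worst-case configurations is a familiar device from the proofs of Łojasiewicz-type inequalities [20].

### 5.1 Estimates for triples

Let $R,r,h>0$ satisfy $\ell:=hr/R\le1$. An *$(R,r,h)$-triple* is a point $(z_1,z_2,z_3)\in\Omega^3$ for which the nine vectors

$$\zeta_i=\frac{z_i}R,\qquad u_i=\frac{z_i-z_1}{hr},\qquad v_i=\frac{F(z_i)}r\qquad(i=1,2,3)$$

have norm at most one. Put $\chi_{ij}=\langle u_i-u_j,v_i-v_j\rangle\ge0$, and define

$$\tau=|\langle u_2,v_3-v_1\rangle|\le2,\qquad \chi=\chi_{12}+\chi_{13}+\chi_{23}.$$

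The triple is *$(\varepsilon,M)$-critical* if $\tau\ge\varepsilon$ and $\chi\le M\ell$.

**Lemma 5** *Consider an $(R,r,h)$-triple and an $(R',r',h')$-triple, the latter marked by primes, with $h'=(1+\eta)h$ and $0<\eta\le1$. If $\|u_i'-u_i\|\le\Delta$ and $\|v_i'-v_i\|\le\Delta$ for all $i$, then*

$$\eta\tau\le2\chi+18\Delta+E,\qquad E:=\frac1{hrr'}\sum_i\|z_i'-z_i\|\,\|F(z_i')-F(z_i)\|. \tag{11}$$

*Proof.* Write $p_i=F(z_i)$ and $p_i'=F(z_i')$. Let $\pi$ be either cyclic permutation of order three. Monotonicity gives $\sum_i\langle z_{\pi i}-z_i',p_{\pi i}-p_i'\rangle\ge0$, which rearranges to

$$\sum_i\langle z_{\pi i}-z_i,p_i'\rangle+\sum_i\langle p_{\pi i}-p_i,z_i'\rangle\le\sum_i\langle z_i-z_i',p_i-p_i'\rangle.$$

The second sum is unchanged if $z_i'$ is replaced by $z_i'-z_1'$. Dividing by $hrr'$ therefore gives

$$\sum_i\langle u_{\pi i}-u_i,v_i'\rangle+(1+\eta)\sum_i\langle v_{\pi i}-v_i,u_i'\rangle\le E.$$

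Removing the primes changes the left side by at most $18\Delta$. Put $\omega_\pi=\sum_i\langle v_{\pi i}-v_i,u_i\rangle$. Since $\sum_i\langle u_{\pi i}-u_i,v_i\rangle=-\chi-\omega_\pi$, we obtain $\eta\omega_\pi\le\chi+18\Delta+E$.

Because $u_1=0$, the two values of $\omega_\pi$ are

$$\langle u_2,v_3-v_1\rangle-\chi_{12}-\chi_{13}\qquad\text{and}\qquad-\langle u_2,v_3-v_1\rangle-\chi_{23}.$$

One of them is at least $\tau-\chi$, and (11) follows. □

**Lemma 6** *For each $\varepsilon>0$ there is $M_0(\varepsilon)>0$ such that no $(\varepsilon,M_0(\varepsilon))$-critical triple exists, whatever $R$, $r$ and $h$ may be.*

*Proof.* Suppose not. By (S1), choose $R,r,h$ and an $(\varepsilon,M)$-critical triple semi-algebraically in $M>0$. Cocoercivity gives

$$M\ge\chi_{13}\ge\beta\|v_3-v_1\|^2/h\ge\beta\varepsilon^2/h,$$

so $h\to\infty$ as $M\to0$. By (S3), we may use $h$ as the parameter, and then $M(h)\to0$ as $h\to\infty$.

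Again by (S3), the bounded curves $\zeta_i,u_i,v_i$ have derivatives $o(1/h)$. On $[h,2h]$, the functions $R$ and $r$ vary by bounded factors and have derivatives $O(R/h)$ and $O(r/h)$. Hence $z_i$ and $F(z_i)$ have derivatives $O(R/h)$ and $O(r/h)$ there.

Compare the triples at $h$ and $(1+\eta)h$, where $\eta=\sqrt M\,\ell$. We have $\Delta=o(\eta)$ and $E=O(\eta^2/\ell)$. Dividing (11) by $\eta$ gives $\varepsilon\le O(\sqrt M)+o(1)$, which is impossible for large $h$. □

**Lemma 7** *There is $\Lambda_1$ such that, for all $P\ge2$ and $R,r>0$, at most $\Lambda_1\log P$ powers $h$ of two admit a $(1/P,P)$-critical $(R,r,h)$-triple.*

*Proof.* Let $\mathcal I(P,R,r)$ be the set of all real $h>0$ that admit such a triple. Choose the triple semi-algebraically in $(P,R,r,h)$, and let $Y(h)\in\Omega^9$ collect its vectors $\zeta_i,u_i,v_i$. By (S2), $\mathcal I(P,R,r)$ is a union of at most $n_0$ intervals on which the coordinates of $Y$ are monotone, with $n_0$ independent of $P,R,r$. On each of these intervals, $Y$ has total variation at most $V=18\dim\Omega$.

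Let $[h_-,h_+]$ lie in one of the intervals. Starting from $h_0=h_-$, set

$$\ell_j=h_jr/R,\qquad\eta_j=8P^2\ell_j,\qquad h_{j+1}=(1+\eta_j)h_j,$$

and continue as long as $\eta_j\le1$ and $h_{j+1}\le h_+$. Write $\|Y(h_{j+1})-Y(h_j)\|=\eta_jq_j$. In (11) we may take $\Delta=\eta_jq_j$, and we have $E\le\eta_j^2q_j^2/\ell_j$. Therefore

$$\frac1P\le\frac1{4P}+18q_j+8P^2q_j^2.$$

It follows that $q_j\ge c(P)$ for some $c(P)>0$ depending only on $P$, and so $\sum_j\eta_j\le V/c(P)$.

Since $\eta_j$ increases, the construction stops at some $h_*\le h_-e^{V/c(P)}$. At that point either $8P^2h_*r/R>1$ or $h_+<2h_*$. As $h_+\le R/r$, both cases give $h_+/h_-\le8P^2e^{V/c(P)}$.

Now let $B(P)$ be the supremum of $h_+/h_-$ over all $R,r$ and all intervals $[h_-,h_+]\subset\mathcal I(P,R,r)$, with $B(P)=1$ if there are none. The bound just proved, used at most $n_0$ times, shows that $B(P)$ is finite. The function $B$ is nondecreasing and semi-algebraic, so (S3) gives $\log B(P)=O(\log P)$ for $P\ge2$. Finally, $\mathcal I(P,R,r)$ contains at most $n_0(1+\log_2B(P))$ powers of two. □

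### 5.2 Rates for semi-algebraic averaged operators

**Theorem 1** *Let $F:\Omega\to\Omega$ be semi-algebraic and $\beta$-cocoercive with $\beta>1/2$. There is a constant $\Lambda$, depending only on $F$, such that every orbit $z^{k+1}=z^k-F(z^k)$ satisfies*

$$(k+1)\|F(z^k)\|\le\Lambda\max_{0\le j\le k+1}\|z^j\|\qquad\text{for all }k\ge0. \tag{12}$$

*Proof.* We claim that there is $\Lambda$ with the following property. If $z^0,\dots,z^N$ are consecutive points of an orbit, with $N\ge1$, and

$$\|z^j\|\le R_0\quad(j\le N),\qquad 0<r/2\le\|F(z^j)\|\le r\quad(j<N),$$

then $Nr\le\Lambda R_0$.

The claim implies (12). Indeed, let $R_0$ be the maximum in (12), and suppose $r_k=\|F(z^k)\|>0$. For each $i\ge0$, the indices $j\le k$ with $2^ir_k\le\|F(z^j)\|<2^{i+1}r_k$ are consecutive, so there are at most $\Lambda R_0/(2^{i+1}r_k)$ of them. Summing over $i$ gives (12).

To prove the claim, put $R=32R_0$ and $\Theta=Nr/R$. We must bound $\Theta$, and we may assume $\Theta\ge2$. Since $r/2\le\|z^1-z^0\|\le2R_0$, we have $R/r\ge8$. Let $H$ be the largest power of two with $Hr\le R$. Then $Hr>16R_0$ and $H\le N/\Theta\le N/2$. The set $J=\{0,\dots,N-H\}$ has at least $N/2$ elements.

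*Step 1: the orbit must turn.* For $h\in\{1,2,4,\dots,H\}$, define

$$m_h^j=\frac{z^j-z^{j+h}}{hr}=\frac1{hr}\sum_{i=0}^{h-1}F(z^{j+i}),\qquad Q(h)=\frac1{|J|}\sum_{j\in J}\|m_h^j\|^2.$$

Then $\|m_h^j\|\le1$, $Q(1)\ge1/4$ and $Q(H)\le1/64$. For $h\ge2$ and $g=h/2$, we have $m_h^j=\frac12(m_g^j+m_g^{j+g})$, and hence

$$\|m_h^j\|^2=\tfrac34\|m_g^j\|^2+\tfrac14\|m_g^{j+g}\|^2+\tfrac12\langle m_g^j,m_g^{j+g}-m_g^j\rangle. \tag{13}$$

Choose $(j,i)$ uniformly from $J\times\{0,\dots,h-1\}$. Then $(z^j,z^{j+g},z^{j+i})$ is an $(R,r,h)$-triple with $u_2=-m_g^j/2$. Denote its quantities $\tau$ and $\chi$ by $\tau_h$ and $\chi_h$.

The vector $m_g^{j+g}-m_g^j$ is the mean of $(F(z^{j+i})-F(z^j))/r$ over $g\le i<h$, minus its mean over $0\le i<g$. So the inner product in (13) is at most, in absolute value, four times the mean of $\tau_h$ over $i$. Shifting $j$ by $g$ lowers $\sum_{j\in J}\|m_g^j\|^2$ by at most $g$. Averaging (13) over $J$ thus gives

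$$Q(g)-Q(h)\le\frac g{4|J|}+2\,\mathbb E\tau_h.$$

Summing over $h=2,4,\dots,H$, we obtain

$$\frac{15}{64}\le\frac1{2\Theta}+2\sum_h\mathbb E\tau_h. \tag{14}$$

*Step 2: $\chi_h$ is small on average.* For fixed offsets $0\le i_1,i_2<h$, telescoping (4) gives

$$\kappa\sum_{j\in J}\langle z^{j+i_1}-z^{j+i_2},F(z^{j+i_1})-F(z^{j+i_2})\rangle\le\|z^{i_1}-z^{i_2}\|^2\le h^2r^2.$$

Therefore $\mathbb E\chi_h\le3h/(\kappa|J|)\le6\ell/(\kappa\Theta)$, where $\ell=hr/R$.

For $\varepsilon\in(0,2]$, let $M_h(\varepsilon)$ be the infimum of $\chi/\ell$ over all $(R,r,h)$-triples with $\tau\ge\varepsilon$, with $\inf\emptyset=\infty$. It is positive by Lemma 6, and Markov's inequality yields

$$\Pr(\tau_h\ge\varepsilon)\le\frac6{\kappa\Theta M_h(\varepsilon)}. \tag{15}$$

*Step 3: summation over the scales.* Put $P_i=2^{i+2}/\varepsilon\ge2^{i+1}$ for $i\ge0$. By Lemma 7, at most $\Lambda_1\log P_i$ scales $h$ have $M_h(\varepsilon)<P_i$. By (15), the scales with $M_h(\varepsilon)\ge P_0$ contribute at most

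$$\sum_{i\ge1}\frac{6\Lambda_1\log P_i}{\kappa\Theta P_{i-1}}\le\frac{24\Lambda_1}{\kappa\Theta}$$

to $\sum_h\Pr(\tau_h\ge\varepsilon)$. At most $\Lambda_1\log(4/\varepsilon)$ scales remain.

Fix $\varepsilon_0\in(0,2)$ such that $\Lambda_1\int_0^{\varepsilon_0}\log(4/\varepsilon)\,d\varepsilon\le1/16$. For the remaining scales, bound the probability by $1$ when $\varepsilon<\varepsilon_0$. When $\varepsilon\ge\varepsilon_0$, use (15) together with $M_h(\varepsilon)\ge M_0(\varepsilon_0)$. Integration gives

$$\sum_h\mathbb E\tau_h=\int_0^2\sum_h\Pr(\tau_h\ge\varepsilon)\,d\varepsilon\le\frac1{16}+\frac{\Lambda_2}\Theta,$$

where $\Lambda_2$ depends only on $F$. By (14), $7/64\le(1/2+2\Lambda_2)/\Theta$. This bounds $\Theta$ and proves the claim. □

**Remark 2** When $F$ has a zero, the usual summation of (4) bounds $k\|F(z^k)\|^2$ by the squared distance from $z^0$ to that zero. Theorem 1 bounds $k^2\|F(z^k)\|^2$ by the squared size of the orbit, with a constant depending on $F$, and it needs no zero.

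It remains to find the size of the orbit. We compare the orbit with the Puiseux expansion of a regularized solution. This idea comes from the theory of stochastic games [21,22].

**Theorem 2** *Let $F$ be as in Theorem 1, and suppose that it has no zero. For $t>0$, let $z(t)$ solve $z+tF(z)=0$. There is a rational $a\in(0,1]$ such that, as $t,R\to\infty$,*

$$\|z(t)\|\asymp t^a,\qquad\min_{\|z\|\le R}\|F(z)\|\asymp R^{1-1/a}.$$

*Moreover, every orbit satisfies $\|z^k\|\asymp k^a$ and $\|F(z^k)\|\asymp k^{a-1}$.*

*Proof.* By Minty's theorem [15], $z(t)$ exists and is unique. It is semi-algebraic by (S1). A cluster point of $z(t)$ as $t\to\infty$ would be a zero of $F$, so $\|z(t)\|\to\infty$. Monotonicity between $z(t)$ and $0$ gives $\|z(t)\|\le t\|F(0)\|$. Thus (S3) holds for $z(t)$ with some $a\in(0,1]$ and $d\ne0$.

We have $\|F(z(t))\|=\|z(t)\|/t$. If $\|z\|\le\|z(t)\|/2$, then

$$\tfrac32\|z(t)\|\,\|F(z)\|\ge\langle F(z),z-z(t)\rangle\ge\langle F(z(t)),z-z(t)\rangle\ge\frac{\|z(t)\|^2}{2t}.$$

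These two observations give the order of the minimum.

Put $y^k=z(k/a)$. By (S3), both $y^{k+1}-y^k$ and $-F(y^k)$ equal $(k/a)^{a-1}(d+o(1))$. Since $I-F$ is nonexpansive,

$$\|z^{k+1}-y^{k+1}\|\le\|z^k-y^k\|+o(k^{a-1}).$$

Hence $z^k=(k/a)^a(d+o(1))$. Theorem 1 now gives $\|F(z^k)\|=O(k^{a-1})$. The matching lower bound follows from $k\|F(z^k)\|\ge\|z^{2k}-z^k\|\asymp k^a$. □

### 5.3 Rates for Algorithm 1

**Theorem 3** *Under Assumption 1, let $\sigma>0$ and $0<\rho<2-\sigma\lambda/2$. Suppose that (1) and (2) have no KKT point. Then there is a rational $\delta\in[-1,1)$, determined by the data alone through $\psi(R)\asymp R^{-(1+\delta)/(1-\delta)}$, such that for every starting point*

$$\|\tilde w^k-w^k\|^2\asymp k^{-1-\delta},\qquad\|w^k\|^2\asymp k^{1-\delta}. \tag{16}$$

*The distance from $X_1^k$ to each of the three constraint sets in (1) is $O(k^{-(1+\delta)/2})$. Furthermore:*

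*(i). If (1) and (2) are feasible, then $\delta\ge0$.*

*(ii). If $p^*=d^*$ is finite, then $\delta>0$ and $|f(X_1^k)-p^*|=O(k^{-\delta})$. If in addition (1) has a solution $X^*$, then $\langle X_1^k-X^*,\varphi(X_1^k-X^*)\rangle=O(k^{-\delta})$.*

*(iii). If the solution set of (1) is nonempty and bounded, then $p^*=d^*$, and the distance from $X_1^k$ to that set tends to zero. Every error bound exponent $\gamma$ satisfies $\delta\ge\gamma/(2-\gamma)$. In particular,*
$$\delta\ge\frac1{2^n-1}.$$

*Proof.* Apply Theorem 2 to $F=\rho G$, and put $\delta=1-2a$. Lemma 3 and $\|\tilde w^k\|=\|z^k\|/\sigma$ give (16). By (6) and (8), $\psi(R)\asymp R^{1-1/a}$, so $\delta$ does not depend on $\sigma$ or $\rho$. The feasibility estimate follows from $\tilde x^k\in\mathcal C$, $\operatorname{dist}(\tilde x^k,\mathcal K)\le\|G(z^k)\|$ and $\|x^k-\tilde x^k\|\le\sigma\|e^k\|$.

Rescale $t$ so that $z(t)+tG(z(t))=0$. Let $\hat x\in\mathcal C\cap\mathcal K$, let $(\bar x,\bar s)$ be dual feasible with value $D$, and put $\hat z=\hat x-\sigma\bar s$. Inequality (10) at $z=z(t)$ reads

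$$(1-1/t)\|z(t)\|^2\le\langle z(t),\hat z\rangle+\sigma t(\theta(\hat x)-D).$$

Since $\langle z(t),\hat z\rangle\le\frac14\|z(t)\|^2+\|\hat z\|^2$, for $t\ge4$ we obtain

$$\|z(t)\|^2\le2\|\hat x-\sigma\bar s\|^2+2\sigma t(\theta(\hat x)-D). \tag{17}$$

Recall that $\|z(t)\|^2\asymp t^{1-\delta}$.

(i). Any fixed feasible pair in (17) gives $\|z(t)\|^2=O(t)$.

(ii). The gap $\theta(\hat x)-D$ can be made arbitrarily small, so (17) gives $\|z(t)\|^2=o(t)$. Hence $\delta>0$.

Write $\theta_k=\theta(\tilde x^k)$. Inequality (9) with a fixed feasible $\hat x$ gives $\theta_k\le\theta(\hat x)+O(k^{-\delta})$. Lemma 2 gives $\liminf\theta_k\ge D$ for every dual value $D$. Thus $\theta_k\to p^*$.

Next apply (9) with $(z,\hat x)=(z^k,\tilde x^{2k})$ and with $(z,\hat x)=(z^{2k},\tilde x^k)$. This yields $|\theta_k-\theta_{2k}|=O(k^{2a-1})=O(k^{-\delta})$. Summing along $k,2k,4k,\dots$ gives $|\theta_k-p^*|=O(k^{-\delta})$.

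If $x^*=(X^*,X^*)$ is a solution, then (9) with $\hat x=x^*$ gives $\|\tilde x^k-x^*\|_\Phi^2=O(k^{-\delta})$. Both estimates pass to $x^k$, because $\|x^k-\tilde x^k\|=O(k^{a-1})$ and $\|x^k\|=O(k^a)$.

(iii). Let $\mathcal B\subset\mathcal E$ be a closed ball containing all solutions in its interior. Let $x_t$ minimize $\theta+\frac t2\operatorname{dist}(\cdot,\mathcal K)^2$ over $\mathcal C\cap\mathcal B$, and put $\varepsilon_t=\operatorname{dist}(x_t,\mathcal K)$. Comparison with a solution, together with (7), gives

$$p^*-O(\varepsilon_t^\gamma)\le\theta(x_t)\le p^*-\tfrac t2\varepsilon_t^2.$$

Therefore $\varepsilon_t=O(t^{-1/(2-\gamma)})$, and every cluster point of $x_t$ is a solution. For large $t$, the point $x_t$ thus lies in the interior of $\mathcal B$. Its optimality condition says that

$$s_t:=\nabla\theta(x_t)+t(x_t-\Pi_{\mathcal K}x_t)\in\mathcal C,\qquad\langle s_t,x_t\rangle=0.$$

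So $(x_t,s_t)$ is dual feasible. By (5), its value is $D_t=\theta(x_t)+t\varepsilon_t^2$. With $\delta_0=\gamma/(2-\gamma)$, we obtain

$$0\le p^*-D_t=O(t^{-\delta_0}),\qquad\|s_t\|^2=O(1+t^2\varepsilon_t^2)=O(t^{1-\delta_0}).$$

In particular, $p^*=d^*$. Using this pair and a solution $\hat x$ in (17) gives $\delta\ge\delta_0$. For $\gamma=2^{1-n}$, we have $\delta_0=1/(2^n-1)$.

Finally, consider the finite convex function

$$\max\{\theta-p^*,0\}+\operatorname{dist}(\cdot,\mathcal K)+\operatorname{dist}(\cdot,\mathcal C).$$

Its zero set is the solution set, which is nonempty and bounded, so its sublevel sets are bounded. By (ii), it tends to zero along $x^k$. Hence $x^k$ is bounded and all its cluster points are solutions. □

We can now state the rate of [1, Theorem 4] without strict feasibility.

**Corollary 1** *Under Assumption 1, let $\sigma>0$ and $0<\rho<2-\sigma\lambda/2$. If $p^*=d^*$ is finite, there is $\delta>0$ such that, for every starting point,*

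$$\|\tilde w^k-w^k\|^2=O(k^{-1-\delta})=o\Big(\frac1{k+1}\Big),\qquad|f(X_1^k)-p^*|=O(k^{-\delta}).$$

*If (1) has a nonempty bounded solution set, these bounds hold with $\delta=1/(2^n-1)$. This covers every feasible problem in which $\varphi$ is positive definite or the feasible set is bounded.*

*Proof.* If there is no KKT point, apply Theorem 3. Otherwise $G$ has a zero, and $z^k$ is bounded by (4). Theorem 1 and Lemma 3 give $\|e^k\|=O(1/k)$. Lemmas 2 and 4, applied with a KKT point, give the objective error $O(1/k)$. □

## 6 Examples

The following examples show that the bounds on $\delta$ in parts (i) and (iii) of Theorem 3 are attained. The conclusions hold for all admissible $\sigma,\rho$ and all starting points. We write $E_{ij}$ for the matrix units.

### 6.1 A least squares problem with $\delta=1/(2^n-1)$

We adapt Sturm's chain of constraints [18]. For $n\ge2$, consider

$$\min\ \tfrac12\|X\|^2-X_{12}\quad\text{s.t.}\quad X_{11}=1,\ \ X_{nn}=0,\ \ X_{ii}=X_{1,i+1}\ (2\le i<n),\ \ X\in\mathcal S^n_+\cap\mathcal N^n. \tag{18}$$

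Each equation involves a different diagonal entry, so Assumption 1 holds.

**Proposition 1** *Problem (18) has a unique solution and no KKT point. Its exponent is $\delta=\delta_n:=1/(2^n-1)$, and $\limsup_k k^{\delta_n}|f(X_1^k)-p^*|>0$.*

*Proof.* Positive semidefiniteness and the equations successively force $X_{nn},X_{n-1,n-1},\dots,X_{22}$ to vanish. So $E_{11}$ is the only feasible point, and $p^*=1/2$.

Put $\gamma=2^{1-n}$. For small $\varepsilon>0$, let

$$\xi=(1,\varepsilon,\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2^{n-2}})^T,\qquad x_\varepsilon=(\xi\xi^T,\xi\xi^T)\in\mathcal C.$$

Only the equation $X_{nn}=0$ is violated, and

$$\operatorname{dist}(x_\varepsilon,\mathcal K)=O(\varepsilon^{1/\gamma}),\qquad\theta(x_\varepsilon)=p^*-\varepsilon+O(\varepsilon^2).$$

Since $1/\gamma\ge2$, Lemma 2 rules out a dual feasible point of value $p^*$. Thus there is no KKT point.

By Theorem 3, $\delta\ge\delta_n$ and $\tilde x^k$ is bounded. With $a_n=(1-\delta_n)/2$, we have $\|z^k\|=O(k^{a_n})$ and $\|G(z^k)\|=O(k^{a_n-1})=o(k^{-\delta_n})$.

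Because $\|z^k\|\to\infty$, there are infinitely many $k$ with $\|z^{k+1}\|\ge\|z^k\|$. For these $k$, we have $2\langle G(z^k),z^k\rangle\le\rho\|G(z^k)\|^2$. Apply (9) with $z=z^k$, $\hat x=x_\varepsilon$ and $\varepsilon=\varepsilon_0k^{-\delta_n}$. Since $a_n-\delta_n/\gamma=-\delta_n$, we obtain

$$\theta(\tilde x^k)\le p^*-(\varepsilon_0-c'\varepsilon_0^{1/\gamma})k^{-\delta_n}+o(k^{-\delta_n}),$$

where $c'$ does not depend on $\varepsilon_0$. The coefficient in parentheses is positive for small $\varepsilon_0$. Also, $\theta(x^k)-\theta(\tilde x^k)=O(k^{a_n-1})$. This proves that the upper limit is positive, and Theorem 3(ii) then forces $\delta\le\delta_n$. □

### 6.2 A problem with a duality gap and $\delta=0$

Consider the following variant of the standard duality gap example:

$$\min\ \tfrac12X_{12}^2-X_{12}\quad\text{s.t.}\quad X_{11}=0,\ \ X\in\mathcal S^2_+\cap\mathcal N^2. \tag{19}$$

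**Proposition 2** *Problem (19) and its dual are feasible, with $p^*=0$ and $d^*=-1/2$. Moreover, $\|\tilde w^k-w^k\|^2\asymp1/k$.*

*Proof.* Feasibility forces $X_{12}=0$, so $p^*=0$. The point $W=E_{12}+E_{21}$, $y=0$, $Z=S=0$ is dual feasible with value $-1/2$.

Let both components of $x_\varepsilon\in\mathcal C$ equal $\begin{pmatrix}\varepsilon&1\\1&1/\varepsilon\end{pmatrix}$. Then $\theta(x_\varepsilon)=-1/2$ and $\operatorname{dist}(x_\varepsilon,\mathcal K)=O(\varepsilon)$. Lemma 2 gives $d^*=-1/2$. Hence there is no KKT point, and $\delta\ge0$ by Theorem 3(i).

Suppose that $\delta>0$, so that $a=(1-\delta)/2<1/2$. Inequality (9) with $\hat x=x_\varepsilon$ and $\varepsilon=k^{-1/2}$ gives

$$\theta(\tilde x^k)\le-\tfrac12+O(k^{a-1/2}).$$

On the other hand, the first component of $\tilde x^k$ is positive semidefinite, with diagonal entries $O(k^{a-1})$ and $O(k^a)$. Its off-diagonal entry therefore tends to zero, and so $\theta(\tilde x^k)\to0$. This contradiction shows that $\delta=0$. □

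## 7 Conclusion

For a surjective constraint operator and constant admissible parameters, we have determined the exact order of the residual of the projection algorithm on every CQSDP without a KKT point. Finite and equal optimal values suffice for the $o(1/(k+1))$ rate, whereas primal and dual feasibility alone do not. Over problems with a nonempty bounded solution set, the worst-case squared residual has order $k^{-1-1/(2^n-1)}$.

The constants depend on the instance, and our proof does not make them explicit. Varying penalty parameters are not covered. We also do not claim that $X_1^k$ converges to a single point when (1) has several solutions and no KKT point.

## References

1. Chang X., Bai J., Liu S., Deng Z., A projection algorithm based on KKT conditions for convex quadratic semidefinite programming with nonnegative constraints, manuscript.
2. Davis D., Yin W., A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017) 829–858.
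3. Chang X., Chen L., Liu S., A three-operator splitting perspective of a three-block ADMM for convex quadratic semidefinite programming and extensions, arXiv:1807.02067.
4. Aragón-Artacho F.J., Torregrosa-Belén D., A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes, Set-Valued Var. Anal. 30 (2022) 1011–1029.
5. Borwein J.M., Li G., Tam M.K., Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.
6. Han D., Sun D., Zhang L., Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming, arXiv:1508.02134.
7. Kang S., Jiang X., Yang H., Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, arXiv:2503.20142.
8. Ding L., Lu H., Yang J., On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.
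9. Drusvyatskiy D., Wolkowicz H., The many faces of degeneracy in conic optimization, Found. Trends Optim. 3 (2017) 77–170.
10. Pazy A., Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971) 235–240.
11. Baillon J.-B., Bruck R.E., Reich S., On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978) 1–9.
12. Liu Y., Ryu E.K., Yin W., A new use of Douglas–Rachford splitting and ADMM for identifying infeasible, unbounded, and pathological conic programs, arXiv:1706.02374.
13. Ryu E.K., Liu Y., Yin W., Douglas–Rachford splitting and ADMM for pathological convex optimization, arXiv:1801.06618.
14. Andrews R., Carpentier J., Taylor A., Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.
15. Bauschke H.H., Combettes P.L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
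16. Bochnak J., Coste M., Roy M.-F., Real Algebraic Geometry, Springer, 1998.
17. van den Dries L., Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
18. Sturm J.F., Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.
19. Lourenço B.F., Amenable cones: error bounds without constraint qualifications, arXiv:1712.06221.
20. Kurdyka K., On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.
21. Bewley T., Kohlberg E., The asymptotic theory of stochastic games, Math. Oper. Res. 1 (1976) 197–208.
22. Bolte J., Gaubert S., Vigeral G., Definable zero-sum stochastic games, Math. Oper. Res. 40 (2015) 171–191.
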